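# Leakage and Forged Uploads Add as Angles: The Limit of Personalized Aggregation Against Cyberattacks in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Personalized federated learning can defend a charging station against a malicious majority by comparing every upload with the station's own model. Yet the protocol also tells the attackers something about that model. This paper determines how much of the benefit of collaboration survives, for one aggregation step in an isotropic Gaussian model with known variances. There are $d$ parameters and $N$ peers, of which $k$ are honest and similar to the target. The attackers learn at most $B$ nats about the target's model. Put $m=\binom Nk$. Firstly, we construct an attention rule that, given $B$, loses at most the fraction $\sin^2\min\{\pi/2,\ \arccos e^{-B/d}+\arccos m^{-1/d}\}$ of the oracle's gain over local training. Secondly, we prove that no rule improves on this fraction by more than a factor $1-o(1)$ as $N/k\to\infty$, uniformly in the other parameters. In that limit collaboration is worthless once $e^{-2B/d}+m^{-2/d}\le1$, although neither resource achieves this alone at any finite rate per parameter. Thirdly, for $k=1$ and $d\to\infty$, we find the stricter threshold for rules that must remain as good as local training when the leakage assumption fails. Finally, the similarity-only credit rule of Li et al. keeps a vanishing share of the gain as $d$ and then $N$ grow, even without leakage.

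## I. Introduction

A charging station has little data of its own, so it stands to gain from the forecasting models of other stations. Some of those models may be forged. The personalized federated graph learning (PFGL) framework of Li et al. [1] weights each upload by its distance from the target station's own model. Its robustness argument needs only one similar station, and its experiments include malicious majorities. We ask how far any defense of this kind can go.

### A. Challenges for Self-Referenced Aggregation

*(i) No trusted majority.* The server cannot vote. Its only trusted reference is the target's local model.

*(ii) A noisy reference.* The local model is inaccurate, which is the reason to collaborate. Among many forged uploads, some will fit its noise by chance.

*(iii) An exposed reference.* PFGL sends each participant an aggregate of the other models, together with hidden features mixed across stations. Attackers receive these messages too, and can use them to fit the noise on purpose.

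### B. Research Gap

Li et al. describe conflicts among privacy, robustness and personalization, but do not quantify them. Three questions remain.

**The first gap: leakage and attacker count.** Attackers can match the reference through information or through numbers. *What is the best accuracy when they have both?*

**The second gap: unknown leakage.** An operator may not know how much has leaked, and may require that collaboration never hurts. *Does this requirement reduce what can be gained?*

**The third gap: the credit rule.** *How close is the aggregation of [1] to the best possible?*

### C. Contributions

All results concern the one-step Gaussian model of Section III.

1. **A sharp trade-off.** Leakage and the number of candidate honest sets each define an angle. The lost fraction of the gain is at most the squared sine of their sum, capped at a right angle (Theorem 1). A matching lower bound holds as $N/k\to\infty$ (Theorem 2). The upper bound is non-asymptotic and rests on a dimension-dependent exponential moment inequality.

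2. **The price of unknown leakage.** When $N=o(d)$, a projection is optimal up to an additive $o(1)$ for all $B$ at once (Theorem 3). When $k=1$ and $N$ is exponential in $d$, rules that never hurt lose their gain strictly earlier, and we locate their threshold (Theorem 4).

3. **An attack on the credit rule.** In high dimension, an attack with no leakage leaves the similarity-only rule of [1] an $O(\log\log N/\log N)$ share of the gain under every tuning. The optimal share tends to one (Proposition 1).

Section II reviews earlier work and Section III sets up the problem. Section IV gives the rule and its limits, and Section V applies them to two cases. Sections VI and VII discuss the scope and conclude. Proofs are in the appendices.

## II. Related Work

### A. Byzantine-Robust Personalized Learning

Classical robust aggregation assumes an honest majority [2], [3]. So does the analysis of personalization by Allouah et al. [4], and Toso et al. [5] obtain rates for shared representations in terms of the fraction of attackers. Lower bounds combining privacy and robustness [6], [7] treat privacy as a constraint that costs accuracy. Here secrecy of the target's model is what makes robustness possible. To our knowledge, these works have no parameter for the attackers' knowledge of a trusted reference.

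### B. Untrusted Data and Model Averaging

Semi-verified learning uses a few trusted samples to choose among candidates built from untrusted data [8], [9]. Its selection step uses trusted samples that are independent of the candidates, which corresponds to $B=0$.

The closest estimators are $Q$-aggregation [10] and its dual form, BMAX, due to Dai, Han, Yang and Zhang [11]. **The objective minimized in Algorithm 1 is theirs.** At unit noise, their squared-error bound for $m$ candidates is $4\log(m/\delta)$ with probability $1-\delta$, and it extends to misspecified dictionaries. It has no dependence on dimension, so it gives nothing once $B+\log m$ is a large multiple of $d$. We choose the prior and the temperature differently and prove a bound that is sharp in that range.

### C. Adversaries with Limited Information

Myopic jammers, who see a noisy copy of a codeword, are studied in [12]. Controlling adaptivity through mutual information follows [13], [14].

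The two edges of our formula are classical in substance. For $B=0$, the Bayes-risk form of the upper bound follows from Stam's inequality [15], and the estimation error of Gaussian codes above capacity is well understood [16]. For few candidates, the formula is the complement of the Gaussian distortion-rate function. Our contribution is their joint law and its minimax attainment.

The lower bound uses the truncation method of soft covering [17]. Applying the Prékopa–Leindler inequality to an infimal convolution goes back to Maurey [19]. Spherical angles also govern the Gaussian relay channel [18].

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\theta,\ X$ | Optimal and locally trained model of the target |
| $W=(w_1,\dots,w_N)$ | Uploads of the peers |
| $S,\ H,\ Y$ | Similar honest stations, their models, and the mean of these |
| $m=\binom Nk$ | Number of candidates for $S$ |
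| $B$ | Leakage budget in nats |
| $\ell$ | Fraction of the oracle's gain that is lost |
| $\alpha,\ \gamma$ | Leakage angle and attacker angle |

## III. Problem Formulation

### A. Station and Attack Models

Fix $d\ge1$, $1\le k<N$, $\sigma>0$ and $\tau\ge0$. Logarithms are natural.

**Assumption 1 (similar stations).** The models $H=(H_1,\dots,H_k)$ of $k$ honest peers have an arbitrary joint law on $(\mathbb R^d)^k$. With $Y=\frac1k\sum_iH_i$,
$$\theta=Y+\tau U,\qquad X=\theta+\sigma Z,$$
where $U$ and $Z$ are standard Gaussian vectors, independent of each other and of $H$.

Thus $\tau$ measures heterogeneity and $\sigma$ measures the error of local training. The case $k=1$ is a Gaussian version of the similar-station hypothesis in [1]. For larger $k$, the assumption is the conditional autoregression of spatial statistics [21].

**Assumption 2 (attack).** A Markov kernel from $(X,H)$ produces a $k$-set $S\subset[N]$ and uploads $W$. The uploads indexed by $S$ are $H_1,\dots,H_k$. The other uploads are unrestricted, except that
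$$I(X;\,S,W\mid H)\le B. \tag{1}$$

The attackers may therefore know the similar peers' models exactly. An *instance* is a law for $H$ together with an attack. A *rule* is a Borel function $\hat\theta(X,W)$. It may depend on $d,N,k,B,\sigma,\tau$, but it is not told $S$.

### B. The Lost Fraction of the Gain

Let $v=\sigma^2+\tau^2$ and $\kappa=\sigma^2/v$. Local training has risk $R_{\rm loc}=d\sigma^2$. Given $(X,H,S,W)$, the vector $\theta$ is Gaussian with mean $(1-\kappa)X+\kappa Y$. An oracle that knows $S$ thus has risk $R_{\rm or}=d\sigma^2\tau^2/v$.

Every rule can be written as $\hat\theta=(1-\kappa)X+\kappa\hat Y$. By orthogonality,
$$\ell:=\frac{\mathbb E\|\hat\theta-\theta\|^2-R_{\rm or}}{R_{\rm loc}-R_{\rm or}}=\frac{\mathbb E\|\hat Y-Y\|^2}{dv}. \tag{2}$$
The oracle has $\ell=0$ and local training has $\ell=1$. Let $\ell^*$ be the infimum over rules of the supremum of $\ell$ over instances satisfying (1).

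Define $a(x)=\arccos e^{-x}$ and $\sin_+t=\sin\min\{t,\pi/2\}$, and put
$$\alpha=a(B/d),\qquad \gamma=a\Big(\frac{\log m}{d}\Big),\qquad \Phi=\sin_+^2(\alpha+\gamma).$$

## IV. Equalized Attention and Its Optimality

### A. The Aggregation Rule

**Algorithm 1 (equalized attention, for $B>0$).**

1. If $\alpha+\gamma\ge\pi/2$, return $X$. Otherwise set
$$q=1-\frac{\tan\gamma}{\tan(\alpha+\gamma)},\qquad s=1-q\Phi. \tag{3}$$
2. For each $k$-set $T\subset[N]$, form $y_T=\frac1k\sum_{j\in T}w_j$ and
$$A_T(u,x)=\exp\frac{q\|u-y_T\|^2-\|x-y_T\|^2}{2sv}.$$
3. Choose a probability vector of credits $(c_T)$ that maximizes $\int\min_u\sum_Tc_TA_T(u,x)\,dx$.
4. Let $\hat Y$ minimize $\sum_Tc_TA_T(u,X)$ over $u$. Return $(1-\kappa)X+\kappa\hat Y$.

The minimizer satisfies $\hat Y=\sum_T\xi_Ty_T$ with $\xi_T\propto c_TA_T(\hat Y,X)$. As in [1], this is Gaussian attention centered at the target's model, but it has two new features. The credits are a least favorable prior, so duplicating an upload gains the attackers no weight. A second factor favors plausible candidates that are far from the aggregate, which hedges between them.

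**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has $\ell\le\Phi$ on every instance when $B>0$. For all $B\ge0$, $\ell^*\le\Phi$.*

### B. Lower Bound Against Cyberattacks

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for all $d$, $k<N$ and $B\ge0$.*

*(a) $\ell^*\ge1-e^{-2B/d}$.*

*(b) There is an absolute constant $C_0$ such that, whenever $n=\lfloor N/k\rfloor\ge3$,*
$$\ell^*\ge\Big(1-C_0\sqrt{\frac{\log\log n}{\log n}}\Big)\Phi .$$

The attack for (b) is explicit. The attackers start at the honest model and extrapolate toward a noisy copy of $X$. They then hide the honest upload in a Gaussian cloud around the resulting point.

**Corollary 1.** *Suppose also that $N/k\to\infty$, $B/d\to b<\infty$ and $(\log m)/d\to\rho<\infty$. Then*
$$1-\ell^*\ \longrightarrow\ \Big(e^{-b-\rho}-\sqrt{(1-e^{-2b})(1-e^{-2\rho})}\Big)_+^2 .$$
*The limit is zero if and only if $e^{-2b}+e^{-2\rho}\le1$.*

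This follows from Theorems 1 and 2 by expanding $\cos(\alpha+\gamma)$.

For example, take $b=\rho=\frac12\log2$, which is half a bit per parameter. Either resource alone leaves half of the gain. Counting the candidates as $\log m$ extra nats of leakage would predict that together they leave a quarter. In fact they leave nothing.

### C. Unknown Leakage

**Theorem 3.** *Under Assumptions 1 and 2, let $N\le d$ and let $\hat Y$ be the orthogonal projection of $X$ onto the affine hull of the uploads. This rule does not use $k$ or $B$. It has $\ell\le1$ under every attack, and under (1),*
$$\ell\le\sin_+^2\Big(\alpha+\arcsin\sqrt{\tfrac{N-1}{d}}\Big)\le\ell^*+2\sqrt{N/d}.$$

With many candidates, ignorance of $B$ is costly. Call a sequence of rules *safe* if its worst-case $\ell$, over instances with unrestricted leakage, is at most $1+o(1)$.

**Theorem 4.** *Under Assumptions 1 and 2, let $k=1$, $d\to\infty$, $(\log N)/d\to\rho\in(0,\infty)$ and $B=bd$ with fixed $b\ge0$.*

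*(a) If $e^{-2b}>e^{2\rho}-1$, some safe sequence has worst-case $\ell$ under (1) at most $1-c+o(1)$, where $c=c(b,\rho)>0$.*

*(b) If $e^{-2b}<e^{2\rho}-1$, every safe sequence has worst-case $\ell$ under (1) tending to $1$.*

Thus, even with no leakage, slightly more than $2^{d/2}$ uploads reduce every safe rule to local training. A rule that may rely on $B=0$ still keeps almost half of the gain there.

## V. Case Studies

Both cases are analytical. No experiments are reported.

### A. Masked Releases

Suppose that the attackers see only $H$ and $X+\varsigma G$, where $G$ is fresh standard Gaussian noise. Then (1) holds with $B=\frac d2\log(1+v/\varsigma^2)$. Theorem 1 guarantees a positive gain whenever
$$\log m<\frac d2\log\Big(1+\frac{\varsigma^2}{v}\Big). \tag{4}$$
The attacks in Theorem 2 use only such a copy, so (4) is also the threshold in the regime of Corollary 1. A set of $r$ independently masked releases of $X$ acts as one release with variance $\varsigma^2/r$. Hence (4) also limits how often the model can be shared.

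Table II evaluates the guarantee for $N=275$, the size of the largest network in [1], and an illustrative $d=1000$. We do not claim that it is tight at this size.

**Table II. Guaranteed share $1-\Phi$ of the gain**

| $k$ | No leakage | $\varsigma^2=v$ | Guarantee vanishes at $\varsigma^2/v\approx$ |
|---|---|---|---|
| 1 | 0.98 | 0.39 | 0.011 |
| 10 | 0.92 | 0.23 | 0.085 |

### B. The Credit Rule of PFGL

The rule in [1] is calibrated so that the target has score $1$ and the nearest upload has score $\chi\in(0,1)$. With its Gaussian kernel, upload $j$ then has score
$$\chi^{\|X-w_j\|^2/\min_i\|X-w_i\|^2}.$$
The bandwidth printed in [1] omits a square that this calibration requires, and we follow the calibration. We consider the similarity weights alone, without the spatial term.

Let $\bar w$ be the score-weighted mean of $X$ and the uploads. For a quadratic local loss centered at $X$, the proximal step of [1] returns $\hat\theta=(1-\lambda)X+\lambda\bar w$ for some $\lambda\in(0,1]$.

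**Proposition 1.** *Under Assumptions 1 and 2, fix $k=1$, $N\ge3$, $\sigma,\tau,\chi,\lambda$, and put*
$$t^2=\frac{\log(N-1)}{\log(1/\chi)},\qquad x=\frac{\lambda\chi}{(1+2\chi)\kappa}.$$
*There is an attack with $B=0$ for which this rule satisfies*
$$\limsup_{d\to\infty}\,(1-\ell)\le4x-(4+t^2)x^2 .$$
*For fixed $\chi,\lambda$, the right side tends to $-\infty$ as $N\to\infty$. Uniformly in $\chi,\lambda$, it is at most $O(\log\log N/\log N)$, with a constant depending on $\kappa$.*

In the same setting, Theorem 1 gives $1-\ell^*\ge N^{-2/d}\to1$.

## VI. Discussion

Once at least one honest similar peer is present, the protection available from self-referenced aggregation depends on the secrecy of the reference. A protocol should therefore account for what it reveals about each local model before aggregating.

The results have several limitations.

- They cover one aggregation of isotropic Gaussian estimates with known variances, not the training of a neural forecaster.
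- For $\tau>0$, the attackers learn about $\theta$ only through $H$ and $X$. For $\tau=0$, they know $\theta$ exactly.
- Algorithm 1 is not computationally efficient in general, although the projection of Theorem 3 is.
- For $k\ge2$, the hard instances use honest peers that differ greatly from one another, as Assumption 1 permits. If the peers are known to agree, the dependence on $k$ may improve.
- Theorem 4 gives the threshold for safe rules, but not their exact gain.

## VII. Conclusions

In a Gaussian model of personalized aggregation, leakage about the target's model and the number of candidate honest sets combine by addition of angles. An equalized attention rule attains the resulting bound, and no rule does asymptotically better as $N/k\to\infty$. The exact gain of safe rules and efficient algorithms for large $m$ remain open.

## References

[1] Y. Li, R. Xie, C. Li, Y. Wang and Z. Dong, "Federated graph learning for EV charging demand forecasting with personalization against cyberattacks," arXiv:2405.00742.

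[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," NeurIPS, 2017.

[3] D. Yin, Y. Chen, K. Ramchandran and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," ICML, 2018.

[4] Y. Allouah, A. El Mrini, R. Guerraoui, N. Gupta and R. Pinot, "Fine-tuning personalization in federated learning to mitigate adversarial clients," NeurIPS, 2024.

[5] L. F. Toso, J. Anderson, R. Pinot and N. Gupta, "Byzantine-robust federated representation learning," arXiv:2609.36660.

[6] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan, "On the privacy-robustness-utility trilemma in distributed learning," ICML, 2023.

[7] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong and L. Su, "Optimal Byzantine-resilient federated learning with user-level differential privacy," arXiv:2611.10898.

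[8] M. Charikar, J. Steinhardt and G. Valiant, "Learning from untrusted data," STOC, 2017.

[9] Z. Chen, S. Compton, D. Kane and J. Li, "High-accuracy list-decodable mean estimation," arXiv:2511.17822.

[10] D. Dai, P. Rigollet and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," *Ann. Statist.*, 2012.

[11] D. Dai, L. Han, T. Yang and T. Zhang, "Bayesian model averaging with exponentiated least squares loss," arXiv:1408.1234.

[12] Y. Zhang, S. Vatedka, S. Jaggi and A. D. Sarwate, "Quadratically constrained myopic adversarial channels," *IEEE Trans. Inf. Theory*, 2022.

[13] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," AISTATS, 2016.

[14] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," NeurIPS, 2017.

[15] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, 1959.

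[16] R. Bustin and S. Shamai, "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, 2013.

[17] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[18] X. Wu, L. P. Barnes and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, 2019.

[19] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, 1991.

[20] R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, 2002.

[21] J. Besag, "Spatial interaction and the statistical analysis of lattice systems," *J. Roy. Statist. Soc. B*, 1974.

[22] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, 2006.

## Appendix A. Upper Bounds

In all appendices we rescale so that $v=1$. Put $D=X-Y$ and $\Omega=(H,S,W)$. The vector $D$ is standard Gaussian and independent of $H$, so (1) says that $I(D;\Omega)\le B$. Write
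$$K(q,\gamma)=\cos^2\gamma+\frac{\sin^2\gamma}{1-q}=\frac{1-q\cos^2\gamma}{1-q}.$$

We use two standard inequalities.

- **Prékopa–Leindler** [20]. If $0<r<1$ and nonnegative integrable functions satisfy $h(rx+(1-r)z)\ge f(x)^rg(z)^{1-r}$ for all $x,z$, then $\int h\ge(\int f)^r(\int g)^{1-r}$.
- **Donsker–Varadhan.** For measurable $F\ge0$, $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

**Lemma 1.** *Let $y_1,\dots,y_m\in\mathbb R^d$, $q\in(0,1)$, $s>0$ and $\cos\gamma=m^{-1/d}$. Define $A_j$ and $c$ as in steps 2 and 3 of Algorithm 1, and let $\hat y(x)$ minimize $\sum_jc_jA_j(u,x)$ over $u$. Then, for $G\sim\mathcal N(0,sI)$ and every $j$,*
$$\mathbb E\exp\Big(\frac q{2s}\|\hat y(y_j+G)-y_j\|^2\Big)\le K(q,\gamma)^{d/2}. \tag{5}$$

*Proof.* By scaling, take $s=1$. For a probability vector $c$, the function $u\mapsto\sum_jc_jA_j(u,x)$ is strictly convex and coercive. Its minimizer $u_c(x)$ lies in the convex hull of the $y_j$, by the first-order condition. By uniqueness and compactness, it is continuous in $c$, $x$ and the points.

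Let $M_c(x)$ be the minimum value and $V(c)=\int M_c$. By dominated convergence, $V$ is continuous in $c$ and the points. So a maximizer $c$ exists, and it can be chosen as a Borel function of the points by the measurable maximum theorem [22].

*Step 1: equalization.* Let $c^t=(1-t)c+te_j$ for $0<t<1$. Then
$$V(c)\ge V(c^t)\ge(1-t)V(c)+t\int A_j(u_{c^t}(x),x)\,dx .$$
Cancel $(1-t)V(c)$, divide by $t$, and let $t\to0$. Fatou's lemma gives $\int A_j(\hat y(x),x)\,dx\le V(c)$. The left side of (5) equals $(2\pi)^{-d/2}$ times this integral. Writing $V(c)=(2\pi K')^{d/2}$, it remains to show that $K'\le K(q,\gamma)$.

*Step 2: a pointwise bound.* For $x,z\in\mathbb R^d$, take $u=x-\frac{1-q}qz$, so that $x=qu+(1-q)(x+z)$. For every $y$,
$$q\|u-y\|^2-\|x-y\|^2=-(1-q)\|x+z-y\|^2+\frac{1-q}q\|z\|^2 .$$
With $p(w)=\sum_jc_je^{-(1-q)\|w-y_j\|^2/2}$, this gives
$$M_c(x)\,e^{-(1-q)\|z\|^2/(2q)}\le p(x+z). \tag{6}$$

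*Step 3: integration.* Let $r=1-qm^{-2/d}\in(0,1)$, and set
$$f(x)=M_c(rx),\qquad g(z)=\exp\Big(-\frac{r(1-r)(1-q)}{2q}\|z\|^2\Big),\qquad h=p^r .$$
Inequality (6), applied at $(rx,(1-r)z)$ and raised to the power $r$, is the Prékopa–Leindler hypothesis. Since $q/(1-r)=m^{2/d}$,
$$\int f=\Big(\frac{2\pi K'}{r^2}\Big)^{d/2},\qquad \int g=m\Big(\frac{2\pi}{r(1-q)}\Big)^{d/2}.$$
Subadditivity of the $r$-th power and $\sum_jc_j^r\le m^{1-r}$ give
$$\int h\le m^{1-r}\Big(\frac{2\pi}{r(1-q)}\Big)^{d/2}.$$
The factors $m^{1-r}$ cancel in the conclusion, leaving $K'/r^2\le1/(r(1-q))$. Hence $K'\le r/(1-q)=K(q,\gamma)$. ∎

**Lemma 2.** *Let $\alpha=a(B/d)>0$, let $\gamma>0$ be any angle with $\alpha+\gamma<\pi/2$, and define $q,s$ by (3) with $\Phi=\sin^2(\alpha+\gamma)$. Suppose that, for every $W$, a rule satisfies (5) at every candidate mean $y_T$. Then $\ell\le\sin^2(\alpha+\gamma)$ under (1).*

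*Proof.* Substituting (3) gives
$$K(q,\gamma)=\frac{\cos\alpha\cos\gamma}{\cos(\alpha+\gamma)},\qquad s=\frac{\cos\alpha\cos(\alpha+\gamma)}{\cos\gamma}.$$
Therefore
$$sK=\cos^2\alpha=e^{-2B/d}. \tag{7}$$

Given $\Omega$, the candidates and the true mean $Y=y_S$ are fixed, so $\hat Y-Y$ is a function of $D$. Apply Donsker–Varadhan to the conditional law of $D$, with reference measure $\mathcal N(0,sI)$, and average over $\Omega$. The averaged divergence equals $I(D;\Omega)+\mathrm{KL}(\mathcal N(0,I)\|\mathcal N(0,sI))$. Thus
$$\frac{qd\ell}{2s}\le B+\frac d2\Big(\frac1s-1+\log s\Big)+\frac d2\log K=\frac d2\Big(\frac1s-1\Big),$$
where the equality is (7). So $\ell\le(1-s)/q=\sin^2(\alpha+\gamma)$. ∎

**Proof of Theorem 1.** If $\alpha+\gamma\ge\pi/2$, local training has $\ell=1=\Phi$. Otherwise, for $B>0$, combine Lemmas 1 and 2. For $B=0$, use positive budgets tending to zero. ∎

**Proof of Theorem 3.** The affine hull contains $Y$. Hence $\hat Y-Y=PD$, where $P$ is an orthogonal projection determined by $W$ and of rank at most $N-1$. This gives $\ell\le1$.

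Let $\sin^2\gamma_P=(N-1)/d$. For fixed $P$, any $q\in(0,1)$, $s>0$ and $G\sim\mathcal N(0,sI)$,
$$\mathbb E\,e^{q\|PG\|^2/(2s)}\le(1-q)^{-(N-1)/2}\le K(q,\gamma_P)^{d/2},$$
by the weighted AM–GM inequality. Lemma 2 now gives the first bound when $\alpha>0$ and $\alpha+\gamma_P<\pi/2$. The remaining cases follow from continuity and $\ell\le1$.

Finally, $\sin_+^2$ is $1$-Lipschitz, $\gamma_P\le2\sqrt{N/d}$, and $\sin^2\alpha\le\ell^*$ by Theorem 2(a). ∎

## Appendix B. Lower Bounds

**Lemma 3 (hiding one upload).** *Let $(Y,X)$ consist of $d$ independent Gaussian coordinate pairs with a common nonsingular covariance matrix. Let $\nu=\operatorname{Var}(Y_1\mid X)$. Form $W$ by placing $Y$ at a uniformly random position among $n-1$ fresh independent copies of $Y$. Suppose that $I(X;Y)\le(1-\epsilon)\log n$ with $0<\epsilon<1$, and put $\delta=n^{-\epsilon^2/4}$. Then every estimator $\hat Y(X,W)$ satisfies*
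$$\mathbb E\|\hat Y-Y\|^2\ge(1-4\delta^{1/6})\,d\nu .$$
*Moreover, the law $P$ of $(X,W)$ is within total variation $3\sqrt\delta$ of the law $Q$ under which $X,w_1,\dots,w_n$ are independent with the same marginals.*

*Proof.* Let $L(x,y)$ be the density of $(X,Y)$ relative to the product of its marginals. Let $\varrho$ be the coordinate correlation, so that $I:=I(X;Y)=-\frac d2\log(1-\varrho^2)$. Put $\Delta=Y-\mathbb E[Y\mid X]$.

*Step 1: the tail of $L$.* The variable $\log L(X,Y)-I$ is half the difference of the squared norms of the standardized $Y$ and the standardized $\Delta$. Factoring each coordinate's difference of squares shows that it has the law of $|\varrho|\sum_{i\le d}\xi_i\xi_i'$, with independent standard normals. For $0\le t\le1$, convexity of $-\log(1-x)$ gives
$$\mathbb EL^t=e^{tI}(1-t^2\varrho^2)^{-d/2}\le e^{(t+t^2)I}.$$
Taking $t=\epsilon/2$, we obtain
$$\mathbb E\min\{1,L/n\}\le\mathbb E(L/n)^t\le\delta. \tag{8}$$

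*Step 2: the posterior mean.* Put $L_j=L(X,w_j)$ and $\Delta_j=w_j-\mathbb E[Y\mid X]$. Then $dP/dQ=\frac1n\sum_jL_j$, and
$$\mu:=\mathbb E[\Delta\mid X,W]=\frac{\sum_jL_j\Delta_j}{\sum_jL_j},\qquad \mathbb E_P\|\mu\|=\mathbb E_Q\Big\|\frac1n\sum_jL_j\Delta_j\Big\|.$$
Under $Q$ and given $X$, the vectors $L_j\Delta_j$ are i.i.d. and centered. Split each according to whether $L_j\le n$, and center both parts. Bound the first part by its variance and the second by the triangle inequality. In terms of the original pair $(X,Y)$, this gives
$$\mathbb E_P\|\mu\|\le\Big(\mathbb E\,\tfrac Ln\mathbf 1_{L\le n}\|\Delta\|^2\Big)^{1/2}+2\,\mathbb E\,\mathbf 1_{L>n}\|\Delta\|. \tag{9}$$

Now $\mathbb E\|\Delta\|^2=d\nu$ and $\mathbb E\|\Delta\|^4\le3(d\nu)^2$. By Cauchy–Schwarz and (8), the right side of (9) is at most
$$\big((3\delta)^{1/4}+2\delta^{1/2}\big)\sqrt{d\nu}\le4\delta^{1/4}\sqrt{d\nu}.$$
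Hölder's and Jensen's inequalities then give
$$\mathbb E\|\mu\|^2\le(\mathbb E\|\mu\|)^{2/3}(\mathbb E\|\Delta\|^4)^{1/3}\le4\delta^{1/6}d\nu .$$
The Bayes risk is $d\nu-\mathbb E\|\mu\|^2$, which proves the first claim.

The same splitting applied to the scalars $L_j$ gives $\mathbb E_Q|\frac1n\sum_jL_j-1|\le\sqrt\delta+2\delta$. This proves the second claim. ∎

**The leaked copy.** Let $Y\sim\mathcal N(0,\omega^2I)$, where $\omega$ will tend to infinity. For a fresh standard Gaussian $G$, put
$$\tilde D=\sin\alpha\,D+\cos\alpha\,G,\qquad G'=\cos\alpha\,D-\sin\alpha\,G .$$
The vectors $\tilde D$ and $G'$ are independent standard Gaussians, and $D=\sin\alpha\,\tilde D+\cos\alpha\,G'$. Moreover, $I(D;\tilde D)=-d\log\cos\alpha$. Any attack that uses only $H$, $\tilde D$ and fresh randomness therefore satisfies (1) with this budget. For $\alpha>0$, knowing $(Y,\tilde D)$ is the same as knowing $Y$ and the masked copy $X+\cot\alpha\,G$.

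**Lemma 4 (cloud attack).** *Let $k=1$, with $n$ peers. Let $0\le\alpha<\pi/2$, $0<\gamma'<\pi/2$, $0<\epsilon<1$ and $-d\log\cos\gamma'<(1-\epsilon)\log n$. Put*
$$t=\frac{\sin(\alpha+\gamma')}{\cos\gamma'},\qquad C=Y+t\tilde D .$$
*Draw the $n-1$ forged uploads independently from the conditional law of $Y$ given $C$, and place $Y$ at a uniform position. Even if the server is told $C$, the Bayes value of $\ell$ has lower limit, as $\omega\to\infty$, at least*
$$\big(1-4n^{-\epsilon^2/24}\big)\sin^2(\alpha+\gamma').$$

*Proof.* Since $t=\sin\alpha+\cos\alpha\tan\gamma'$,
$$Y-C=-t\tilde D,\qquad X-C=\cos\alpha\,(G'-\tan\gamma'\,\tilde D). \tag{10}$$
The coordinates of this pair have correlation $\sin\gamma'$. Its mutual information is therefore $-d\log\cos\gamma'$. The conditional variance of a coordinate of the first vector, given the second, is $t^2\cos^2\gamma'=\sin^2(\alpha+\gamma')$.

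The covariance of the pair with $C$ stays bounded while the variance of $C$ diverges. Hence the covariance of $(Y,X)$ given $C$ tends to the unconditional covariance of (10). For large $\omega$, Lemma 3 applies conditionally on $C$ and gives the claim. ∎

**Proof of Theorem 2(a).** Assume $B>0$, and let $C=Y+\sin\alpha\,\tilde D$. Then $X=C+\cos\alpha\,G'$, so $X$ and $Y$ are independent given $C$. Put $Y'=2\mathbb E[Y\mid C]-Y$. The joint law of $(X,C,Y,Y')$ is invariant under exchanging $Y$ and $Y'$.

Take $H_1=kY$, and let the other honest models be zero. Stations 1 and 2 upload $kY$ and $kY'$ in uniformly random order, and all other stations upload zero. Given the data and $C$, the two candidates are equally likely. Thus every rule has
$$\ell\ge\frac1d\,\mathbb E\|Y-\mathbb E[Y\mid C]\|^2=\frac{\omega^2\sin^2\alpha}{\omega^2+\sin^2\alpha}.$$
Let $\omega\to\infty$ and use $\sin^2\alpha=1-e^{-2B/d}$. ∎

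**Proof of Theorem 2(b).** By enlarging $C_0$, we may assume that $n$ is large. Put $\epsilon=\sqrt{12\log\log n/\log n}$, so that $n^{-\epsilon^2/24}=(\log n)^{-1/2}\le\epsilon$.

Let $\phi(\rho)=\sin_+^2(\alpha+a(\rho))$. The functions $a$ and $\sin_+$ are nondecreasing, concave and zero at zero. Consequently,
$$\phi(\lambda\rho)\ge\lambda^2\phi(\rho)\qquad(0\le\lambda\le1). \tag{11}$$

Split the coordinates into $k'=\min\{k,d\}$ nonempty blocks of sizes $d_i\le\lceil d/k'\rceil$. Assign $n$ stations to each block. In each block, run Lemma 4 independently with leakage angle $\alpha$. Multiply that block's uploads by $k$, and extend them by zeros in the other coordinates.

All remaining stations, including $k-k'$ honest ones, upload zero. There are enough stations because $k'n+k-k'\le N$. The honest mean $Y$ is the concatenation of the honest block vectors. The total leakage is at most $\sum_id_iB/d=B$.

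Since the blocks are independent, their Bayes risks add. In block $i$, optimize $\gamma'$ over the range allowed by Lemma 4, and apply (11) with $\lambda=1-\epsilon$. This gives
$$\ell^*\ge(1-O(\epsilon))\sum_i\frac{d_i}d\,\phi\Big(\frac{\log n}{d_i}\Big). \tag{12}$$

There are two cases.

- If $d\ge k\sqrt{\log n}$, then $d_i\le(1+\epsilon)d/k$. Also $\log m\le k\log(eN/k)\le k(\log n+2)$. So $(\log n)/d_i\ge(1-O(\epsilon))(\log m)/d$. By (11), each value of $\phi$ in (12) is at least $(1-O(\epsilon))\Phi$.
- Otherwise $d_i\le2\sqrt{\log n}$. Each value of $\phi$ is then at least $1-n^{-2/d_i}\ge1-e^{-\sqrt{\log n}}$, while $\Phi\le1$.

In both cases $\ell^*\ge(1-O(\epsilon))\Phi$. ∎

## Appendix C. Safe Rules

**Proof of Theorem 4(a).** The hypothesis is equivalent to $e^{-2(b+\rho)}+e^{-2\rho}>1$. Choose $\eta\in(0,1)$ so that this still holds with $b+\eta$ in place of $b$.

Run Algorithm 1 with the larger budget $B'=(b+\eta)d+\log N$. Let $\hat y$ be its estimate of $Y$, and let $\Phi',q,s$ be its parameters. As $d\to\infty$, both $\Phi'$ and $q$ converge to limits in $(0,1)$. By Lemma 1 and (7),
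$$\int A_j(\hat y(x),x)\,dx\le(2\pi)^{d/2}e^{-B'}\qquad\text{for every }j .$$
Define the set
$$\mathcal E=\{x:\max_jA_j(\hat y(x),x)>e^{-d/2}\},$$
which depends only on $W$. Markov's inequality and a union bound give
$$\operatorname{vol}\mathcal E\le(2\pi e)^{d/2}e^{-(b+\eta)d}.$$

Let $\hat Y=\hat y(X)$ if $X\notin\mathcal E$, and $\hat Y=X$ otherwise. If $X\notin\mathcal E$, the inequality for the honest index gives
$$\|\hat Y-Y\|^2\le\frac{\|D\|^2-sd}q=\Phi'd+\frac{\|D\|^2-d}q .$$
Since $\mathbb E\big|\|D\|^2-d\big|\le\sqrt{2d}$, under every attack
$$\ell\le1-(1-\Phi')\Pr(X\notin\mathcal E)+O(d^{-1/2}). \tag{13}$$
So the rule is safe.

Now assume (1), and consider the event
$$F=\{Y+D\in\mathcal E,\ \|D\|^2\ge(1-\eta)d\}.$$
If $D$ were independent of $\Omega$, the volume bound and the Gaussian density would give $F$ probability at most $e^{-(b+\eta/2)d}$. Applying data processing to the indicator of $F$, we get
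$$\Pr(F)\le\frac{bd+\log2}{(b+\eta/2)d}.$$
Also $\Pr(\|D\|^2<(1-\eta)d)\to0$. Thus $\Pr(X\notin\mathcal E)\ge\eta/(2b+\eta)-o(1)$, uniformly over instances. Substituting in (13) finishes the proof. ∎

**Proof of Theorem 4(b).** Let $\alpha=a(b)$ and $\gamma'=\arctan(\cos\alpha)$. The hypothesis says that $\gamma'<a(\rho)$. So Lemmas 3 and 4 apply with $n=N-1$, a fixed $\epsilon>0$, and all large $d$. We compare two instances.

*Instance I, with leakage at most $bd$.* Station $N$ is honest, with $Y\sim\mathcal N(0,\omega^2I)$. The attackers form $C=Y+\sin\alpha\,\tilde D$. They upload $w_j=C+G_j/\cos\gamma'$ for $j<N$, using fresh standard Gaussians $G_j$. The vectors $X-C$, $w_N-C$ and $w_j-C$ for $j<N$ are independent centered Gaussians. Their coordinate standard deviations are $\cos\alpha$, $\sin\alpha$ and $1/\cos\gamma'$, respectively.

*Instance II, with larger leakage.* On the first $N-1$ stations, run Lemma 4 with angles $\pi/2-\gamma'$ and $\gamma'$, and with center $C$. Station $N$ forges $C-\sin\alpha\,G''$ with a fresh standard Gaussian $G''$. Here $t=1/\cos\gamma'$. By (10), $X-C$ has coordinate standard deviation $\tan\gamma'=\cos\alpha$.

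Fix $d$ and let $\omega\to\infty$. In each instance, up to vanishing total variation, $C$ is $\mathcal N(0,\omega^2I)$ and independent of the positions relative to $C$. The relative positions of $X,w_1,\dots,w_{N-1}$ then have the law $Q$ of Lemma 3 in Instance I, and the law $P$ in Instance II. In both instances, $w_N-C$ is an independent Gaussian with the same variance. Taking $\omega$ sufficiently large for each $d$, the two laws of $(X,W)$ are therefore at total variation $o(1)$.

In Instance II, the two angles sum to $\pi/2$. The last upload adds no information once $C$ is known. By Lemma 4, the posterior mean $Y^*=\mathbb E[Y\mid X,W]$ has risk at least $(1-o(1))d$. The estimator $X$ has risk $d$, and a safe $\hat Y$ has risk at most $(1+o(1))d$.

By orthogonality, both are within mean squared distance $o(d)$ of $Y^*$. Hence $\|\hat Y-X\|^2/d\to0$ in probability in Instance II, and so also in Instance I. In Instance I it follows that $\|\hat Y-Y\|^2/d\to1$ in probability. Fatou's lemma gives $\liminf\ell\ge1$, and safety gives the reverse bound. ∎

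## Appendix D. The Credit Rule

**Proof of Proposition 1.** Fix a unit vector $e$, and let all $N-1$ attackers upload $Y+t\sqrt d\,e$. This attack has no leakage.

As $d\to\infty$, the squared distances from $X$ to the honest and forged uploads, divided by $d$, tend in probability to $1$ and $1+t^2$. So the honest upload is the nearest with probability tending to one, and it has score $\chi$. The total score of the forged uploads tends to $(N-1)\chi^{1+t^2}=\chi$.

Since $\hat Y=X+\frac\lambda\kappa(\bar w-X)$, we obtain
$$\hat Y-Y=(1-2x)D+xt\sqrt d\,e+o_P(\sqrt d).$$
By (2) and Fatou's lemma, $\liminf\ell\ge(1-2x)^2+x^2t^2$. This is the stated bound.

For fixed $\chi,\lambda$, we have $t^2\to\infty$ as $N\to\infty$, which gives the second claim. For the third,
$$4x-(4+t^2)x^2\le\min\Big\{\frac{4\chi}\kappa,\ \frac4{4+t^2}\Big\}.$$
If $\chi\le1/\log N$, the first term is at most $4/(\kappa\log N)$. Otherwise $t^2\ge\log(N-1)/\log\log N$, and the second term is $O(\log\log N/\log N)$. ∎
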